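# Singular Perturbation via Contraction Theory: Exact Threshold and Error Bounds for Euler-Contracting Reduced Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely a two-time scale system with Lipschitz data follows its reduced model when that model and the fast subsystem are contracting. In arbitrary norms, we prove explicit transient and asymptotic error bounds under a scalar loop-gain condition. We then assume that a forward Euler step of given length contracts the reduced model; in a polyhedral norm, such a step always exists. For this class we determine exactly the largest admissible time-scale parameter and the asymptotic errors of both states, in the worst case over norms and finite dimensions. Weak coupling requires no time-scale separation. Otherwise, in the $\ell_\infty$ norm, the threshold decays as the inverse square root of the Lipschitz constant of the slow dynamics, whereas the classical bound decays as its inverse. These results correct and sharpen the closeness theorem of Cothren, Bullo, and Dall'Anese, whose stated threshold fails for a linear system.

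## 1. Introduction

*Problem description and motivation.*

Singular perturbation theory replaces a two-time scale system by a reduced model in which the fast state is at steady state [16]. To use this replacement, one needs to know how small the time-scale parameter $\epsilon$ must be and how large the resulting error is. In Online Feedback Optimization (OFO), these quantities determine the admissible controller gain and the tracking accuracy.

Contraction theory [7] describes such a system by a short list of constants, so one can ask for the best bounds that those constants allow. Let $c_g$ and $c_f$ be the contraction rates of the fast subsystem and the reduced model. Let $\ell_r$ be the Lipschitz constant of the reduced model, and let $\ell_{f_z},\ell_{g_x}$ be those of the interconnection. We measure the coupling by $k:=\ell_{f_z}\ell_{g_x}/c_g$.

*Literature review.*

Composite Lyapunov functions [19] lead to stability conditions of the form

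$$\epsilon<\frac{c_fc_g}{k(\ell_r+c_f)}.\tag{1.1}$$

Hauswirth et al. [14] use conditions of this type for OFO and improve them for exact gradient controllers. Carnevale et al. [8, Thm. 1] recently proved the discrete-time counterpart of (1.1) in inner-product norms. Bianchi and Dörfler [2] give conditions under which OFO needs no time-scale separation.

The contraction-based analysis originates with Del Vecchio and Slotine [12]. The work closest to ours is that of Cothren, Bullo, and Dall'Anese [10]. Their main result [10, Thm. 4.9] states explicit error bounds, in arbitrary norms and with disturbances, for all $\epsilon<c_g/k$. Section 7 shows that both this range and the error constants need correction.

Our method draws on the theory of Krasnosel'skii–Mann iterations. Square-root rates in normed spaces are due to Baillon and Bruck [1] and to Cominetti, Soto, and Vaisman [9]; perturbed iterations and flows are treated in [6]. Bravo and Cominetti [4] bound distances between iterates by optimal transport. They prove tightness by using transport potentials as coordinates in $\ell_\infty$; see also [5]. We borrow both ideas, together with the nested transport plan [4, 17]. Here the perturbation is generated by feedback, so it must be estimated together with the trajectory. In the lower bound, a contracting fast subsystem must also sustain it for all time.

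*Contributions.*

Under contractivity of the fast subsystem and reduced model, and the Lipschitz conditions of Section 4, we prove the following.

- Theorem 4.9 gives transient and asymptotic bounds in arbitrary norms, on a range strictly larger than (1.1). Its assumptions on the vector fields are implied by those of [10].
- Theorem 4.10 concerns reduced models whose Euler step of length $1/\alpha$ has Lipschitz constant at most $1-c_f/\alpha$. For this class, the threshold and both asymptotic bounds are optimal for every value of the constants, in the worst case over norms and dimensions.
- Corollary 4.13 treats autonomous systems in the $\ell_\infty$ norm whose slow vector field is $\ell_{f_x}$-Lipschitz. If $2k>c_f$, the best dimension-free threshold is
$$\Big(\frac{\pi}{\sqrt3}+o(1)\Big)\frac{c_g}{2k-c_f}\sqrt{\frac{c_f}{\ell_{f_x}}}\qquad(\ell_{f_x}\to\infty).$$
- Proposition 7.1 shows that, for Euclidean norms and $k>c_f$, the order $1/\ell_r$ in (1.1) cannot be improved.

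*Organization.* Section 2 fixes notation, and Section 3 gives a motivating example. The main results are stated in Section 4 and proved in Section 5. Sections 6 and 7 treat OFO and linear systems. Section 8 concludes, and the Appendix proves two auxiliary lemmas.

## 2. Notation and Preliminaries

*a) Notation.* The slow and fast state spaces are finite-dimensional and carry possibly different norms, both written $\|\cdot\|$. We write $\operatorname{Lip}_x(F)$ for the Lipschitz constant of $F$ in $x$, uniformly in its other arguments, and $\mathbf 1$ for a vector of ones.

*b) Contraction theory.* For a continuous vector field $F$, the inequality $\operatorname{osLip}(F)\le-c$ means

$$\lim_{h\downarrow0}\frac{\|x-x'+h(F(x)-F(x'))\|-\|x-x'\|}{h}\le-c\|x-x'\|\quad\text{for all }x,x'.$$

The weak-pairing condition of [10] implies this inequality, as one sees by differentiating the contraction estimate for the flow at time zero. If it holds for $F(t,\cdot)$ at every $t$, and $\dot x=F(t,x)+e$, $\dot x'=F(t,x')+e'$, then

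$$\frac{d}{dt}\|x-x'\|\le-c\|x-x'\|+\|e-e'\|\quad\text{a.e.}\tag{2.1}$$

For $c>0$, each $F(t,\cdot)$ has exactly one zero [7, Thm. 3.9].

*c) An averaging operator.* For $h>0$ and $U\in(0,1)$, put

$$W:=e^h-1,\qquad a_h(U):=\log(1+UW),\qquad b(U):=-\log(1-U).$$

Define $K\phi(0):=0$ and

$$K\phi(h):=(1-e^{-h})\int_0^1\phi\big(a_h(U)+b(U)\big)\,dU=\int_1^\infty\frac{W\phi(\log\xi)}{(W+\xi)^2}\,d\xi.\tag{2.2}$$

The second form follows by substituting $\xi=(1+UW)/(1-U)$. The operator $K$ is positive, and $K1=1-e^{-h}$. Hence, for $q\in[0,1)$, the equation

$$\rho_q=K(q\rho_q+1-q)\tag{2.3}$$

has the unique bounded solution $\rho_q=(1-q)\sum_{n\ge0}q^nK^{n+1}1$.

## 3. Projected Feedback Optimization as a Two-Time Scale System

Consider a contracting plant with state $z$, input $u$, and steady state $z^*(t,u)$. The input is to be optimized over a closed box $\mathcal U$, with projection $\Pi_{\mathcal U}$. In the time scale of a projected controller with gain $\epsilon$, the closed loop is

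$$\dot u=-u+\Pi_{\mathcal U}\big(u-L^{-1}\Psi(u,z)\big),\qquad\epsilon\dot z=g(t,u,z).\tag{3.1}$$

Here $\Psi$ is a gradient estimate computed from measurements, and $L^{-1}$ is a step size.

When the controller is decentralized or uses an approximate model, $u\mapsto\Psi(u,z^*(t,u))$ need not be a gradient. The cost then need not be a Lyapunov function. Diagonal dominance of this map still gives contractivity in the $\ell_\infty$ norm. Section 6 derives the resulting gain bound.

## 4. Sharp Singular Perturbation Bounds via Contraction Theory

### 4.1. General framework

We consider

$$\dot x=f(t,x,z,\epsilon),\qquad\epsilon\dot z=g(t,x,z,\epsilon),\qquad(x(0),z(0))=(x_0,z_0),\tag{4.1}$$

where $f$ and $g$ are continuous and defined for $t,\epsilon\ge0$. The constants $c_f,c_g,\ell_{f_z},\ell_{g_x}$ below are positive, and the others are nonnegative.

**Assumption 4.1 (Fast dynamics).** $\operatorname{osLip}_z(g)\le-c_g$.

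**Assumption 4.2 (Interconnection).** $\operatorname{Lip}_z(f)\le\ell_{f_z}$ and $\operatorname{Lip}_x(g)\le\ell_{g_x}$.

Let $z^*(t,x)$ be the zero of $g(t,x,\cdot,0)$. The *reduced model* is

$$\dot x_{\rm r}=f_{\rm red}(t,x_{\rm r}):=f(t,x_{\rm r},z^*(t,x_{\rm r}),0),\qquad x_{\rm r}(0)=x_0.$$

**Assumption 4.3 (Reduced model).** $\operatorname{osLip}_x(f_{\rm red})\le-c_f$ and $\operatorname{Lip}_x(f_{\rm red})\le\ell_r$.

**Assumption 4.4 (Parameters).** $\operatorname{Lip}_\epsilon(f)\le\ell_{f_\epsilon}$, $\operatorname{Lip}_\epsilon(g)\le\ell_{g_\epsilon}$, $\operatorname{Lip}_t(f_{\rm red})\le v_f$, and $\operatorname{Lip}_t(g)\le v_g$.

Assumption 4.1 gives $c_g\|z-z^*(t,x)\|\le\|g(t,x,z,0)\|$. Therefore

$$\operatorname{Lip}_x(z^*)\le\ell_{g_x}/c_g,\qquad\operatorname{Lip}_t(z^*)\le v_g/c_g.\tag{4.2}$$

*Remark 4.5 (Disturbances).* Absorb the disturbances of [10] into the time variable. In the notation of that paper, its hypotheses then imply Assumptions 4.1–4.4 with

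$$\ell_r=\ell_{f_x}+k,\qquad v_g=\ell_{g_w}\bar w_z,\qquad v_f=\ell_{f_t}+\ell_{f_w}\bar w_x+\ell_{f_z}v_g/c_g.$$

The exact results use one further constant.

**Assumption 4.6 (Contracting Euler step).** For some $\alpha\ge c_f$, the map $x\mapsto x+\alpha^{-1}f_{\rm red}(t,x)$ has Lipschitz constant at most $q:=1-c_f/\alpha$ for every $t$.

This implies Assumption 4.3 with $\ell_r=2\alpha-c_f$. Polyhedral norms admit the following converse, versions of which are known [3, 15].

**Lemma 4.7 (Polyhedral norms).** *If the slow unit ball is a polytope, Assumption 4.3 implies Assumption 4.6 with $\alpha=(\ell_r+c_f)/\sigma$, where $\sigma>0$ depends only on the norm. For weighted $\ell_1$ and $\ell_\infty$ norms, $\sigma=2$ in every dimension.*

Put $\lambda:=c_g/\epsilon$. For $0\le\eta<\min\{c_f,\lambda\}$, define a profile $p_\eta$ in two cases.

*Case 1* (Assumptions 4.1–4.4): $\ p_\eta(h):=\min\{1,(\ell_r+c_f)h/2\}$.

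*Case 2* (also Assumption 4.6): $\ p_\eta(h):=\rho_{q_\eta}(\alpha h)$, where $q_\eta:=(\alpha-c_f)/(\alpha-\eta)$.

The *loop gain* is $\theta:=\theta_0$, where

$$\theta_\eta:=\frac{k}{c_f-\eta}\Big(\frac{\eta}{\lambda-\eta}+2\int_0^\infty\lambda e^{-\lambda h}p_\eta(h)\,dh\Big).\tag{4.3}$$

**Lemma 4.8 (Loop gain and threshold).** *The gain $\theta$ is a continuous, strictly increasing function of $\epsilon>0$, with range $(0,2k/c_f)$. Thus $\theta<1$ exactly on an interval $(0,\epsilon^*)$, and $\epsilon^*=\infty$ if and only if $2k\le c_f$. In Case 1,*

$$\theta=\frac{k(\ell_r+c_f)}{c_f\lambda}\Big(1-e^{-2\lambda/(\ell_r+c_f)}\Big).\tag{4.4}$$

*In Case 2, with $\mu:=\lambda/\alpha$,*

$$\theta=\frac{4\pi k}{\lambda}\int_0^\infty\frac{\tau^2\coth\pi\tau}{\sinh\pi\tau-q\pi\tau}\left|\frac{\Gamma(\mu+i\tau)}{\Gamma(\mu)}\right|^2d\tau.\tag{4.5}$$

*In Case 2 with $2k>c_f$,*

$$\frac{c_g}{2k-c_f}\sqrt{\frac{c_f}{\alpha}}\ \le\ \epsilon^*\ \le\ \frac{\pi}{\sqrt6}\,\frac{c_g}{2k-c_f}\sqrt{\frac{c_f}{\alpha}},\tag{4.6}$$

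*and the ratio of $\epsilon^*$ to the upper bound tends to $1$ as $\alpha\to\infty$.*

The error bounds use the constants

$$\delta_z:=\frac{\ell_{g_\epsilon}}{c_g}+\frac{v_g}{c_g^2}+\frac{\ell_{g_x}v_f}{c_fc_g^2},\qquad\delta_x:=\frac{\ell_{f_\epsilon}+\ell_{f_z}\delta_z}{c_f},$$

and the initial quantities $y_0:=\|z_0-z^*(0,x_0)\|$ and $f_0:=\|f_{\rm red}(0,x_0)\|$.

**Theorem 4.9 (Closeness of the solutions).** *Assume Case 1 or Case 2, and let $0<\epsilon<\epsilon^*$. There exists $\eta\in(0,\min\{c_f,\lambda\})$ with $\theta_\eta<1$. For any such $\eta$, every maximal solution of (4.1) exists for all $t\ge0$ and satisfies*

$$\|x(t)-x_{\rm r}(t)\|\le\frac{\epsilon\delta_x}{1-\theta}+N_xe^{-\eta t},\tag{4.7}$$

$$\|z(t)-z^*(t,x_{\rm r}(t))\|\le\epsilon\delta_z+\frac{\ell_{g_x}}{c_g}\frac{\epsilon\delta_x}{1-\theta}+y_0e^{-\lambda t}+N_ze^{-\eta t},\tag{4.8}$$

*where*

$$N_x:=\frac{\theta_\eta}{c_f-\eta}\max\Big\{f_0,\frac{\ell_{f_z}y_0}{1-\theta_\eta}\Big\}+\frac{\ell_{f_z}y_0}{\lambda-\eta},\qquad N_z:=\frac{\ell_{g_x}}{c_g}\,\frac{\lambda N_x+f_0}{\lambda-\eta}.$$

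*The solution is unique if $f$ is Lipschitz in $x$.*

For fixed $\eta$, the quantities $\theta_\eta$, $N_x$, and $N_z$ are $O(\epsilon)$. Apart from the boundary layer $y_0e^{-\lambda t}$, both errors are therefore $O(\epsilon)$ uniformly in time.

**Theorem 4.10 (Optimality).** *Fix any values of the constants in Case 2, with $\ell_r=2\alpha-c_f$, and any $\epsilon>0$. Let $R>0$ satisfy $(1-\theta)R<\epsilon\delta_x$. There is a system (4.1) on finite-dimensional $\ell_\infty$ spaces, with globally Lipschitz $f$ and $g$, that satisfies the assumptions of Case 2 and has a solution with*

$$\liminf_{t\to\infty}\|x-x_{\rm r}\|\ge R,\qquad\liminf_{t\to\infty}\|z-z^*(t,x_{\rm r})\|\ge\epsilon\delta_z+\frac{\ell_{g_x}}{c_g}R.$$

Thus, in Case 2 and for $\epsilon<\epsilon^*$, the constant terms in (4.7) and (4.8) are the exact worst-case asymptotic errors. For $\epsilon>\epsilon^*$, every $R$ is allowed, so no finite bound in terms of the constants exists. The same holds at $\epsilon=\epsilon^*$ if $\delta_x>0$.

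*Remark 4.11 (Comparison with earlier bounds).* By (4.4), condition (1.1) is strictly stronger than $\theta<1$ in Case 1. For $\ell_1$ and $\ell_\infty$ norms, (4.6) enlarges (1.1) by a factor of at least $\sqrt{(\ell_r+c_f)/(2c_f)}$. When $2k\le c_f$, the restriction on $\epsilon$ in [10] can be removed. When $2k>c_f$, Theorem 4.10 and (4.6) show that no positive threshold depends only on $c_f,c_g,\ell_{f_z},\ell_{g_x}$.

*Remark 4.12 (Scope of optimality).* Theorem 4.10 concerns the constants of Case 2, and we do not bound the dimension of its examples. We do not claim exactness in Case 1. Its threshold is asymptotically sharp when both $k/c_f$ and $\ell_r/c_f$ tend to infinity, by Proposition 7.1.

### 4.2. Autonomous systems

Now let $f$ and $g$ depend only on $(x,z)$, and suppose, as in [10], that $\operatorname{Lip}_x(f)\le\ell_{f_x}$.

**Corollary 4.13 (Square-root law).** *Let Assumptions 4.1 and 4.2 hold, with $\operatorname{osLip}(f_{\rm red})\le-c_f$. If the slow norm is a weighted $\ell_1$ or $\ell_\infty$ norm and*

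$$(2k-c_f)\,\epsilon<c_g\sqrt{\frac{2c_f}{\ell_{f_x}+k+c_f}},$$

*then every solution converges exponentially to the unique equilibrium.*

*Moreover, let $(0,\epsilon_\infty)$ be the largest interval on which all solutions of all such systems converge, for the $\ell_\infty$ slow norm and arbitrary dimensions. If $2k>c_f$, then, with the other constants fixed,*

$$\epsilon_\infty\sim\frac{\pi}{\sqrt3}\,\frac{c_g}{2k-c_f}\sqrt{\frac{c_f}{\ell_{f_x}}}\qquad(\ell_{f_x}\to\infty).$$

## 5. Proofs

Let $\mathcal C$ be the set of bounded, continuous, nondecreasing, concave functions on $[0,\infty)$ that vanish at $0$.

**Lemma 5.1 (The profile).** *Put $\gamma_+:=\sqrt{1-q}$ and $\gamma_-:=\sqrt{6(1-q)}/\pi$. Then $\rho_q\in\mathcal C$ and*

$$1-e^{-\gamma_-h}\le\rho_q(h)\le1-e^{-\gamma_+h}.\tag{5.1}$$

*Proof.* For $H>0$, formula (2.2) gives

$$K\min\{\cdot,H\}(h)=\int_0^H\frac{W\,ds}{W+e^s}=-\log\big(e^{-H}+(1-e^{-H})e^{-h}\big),\tag{5.2}$$

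which belongs to $\mathcal C$. Every $\phi\in\mathcal C$ is a mixture of the functions $\min\{\cdot,H\}$ under the positive measure $-d\phi'(H)$. Hence $K$ preserves $\mathcal C$. Since $K1\in\mathcal C$, we obtain $\rho_q\in\mathcal C$.

For $0<\gamma<1$, set $r_\gamma(h):=1-e^{-\gamma h}$ and $s_\gamma:=\sin(\pi\gamma)/\pi$. The beta integral and an integration by parts give, respectively,

$$e^{-\gamma h}=s_\gamma\int_1^\infty\frac{(\xi-1)^{-\gamma}}{W+\xi}\,d\xi,\qquad K(e^{-\gamma\,\cdot})(h)=\frac{\gamma W}{1+W}\int_1^\infty\frac{(\xi-1)\xi^{-\gamma-1}}{W+\xi}\,d\xi.$$

Using the first identity also at $W=0$, we find

$$K(qr_\gamma+1-q)-r_\gamma=\frac{W}{1+W}\int_1^\infty\frac{\xi}{W+\xi}J(\xi)\,d\xi,\tag{5.3}$$

where

$$J(\xi):=\frac{\xi-1}{\xi^2}\big[s_\gamma(\xi-1)^{-\gamma}-q\gamma\xi^{-\gamma}\big],\qquad\int_1^\infty J=1-\gamma-\frac{q}{1+\gamma}.$$

For $\gamma=\gamma_-$, we have $s_\gamma/\gamma\ge1-\pi^2\gamma^2/6=q$. Thus $J\ge0$, and (5.3) is nonnegative.

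For $\gamma=\gamma_+$ and $q>0$, the function $J$ has integral zero and changes sign once, from positive to negative. Since $\xi/(W+\xi)$ is increasing, (5.3) is nonpositive.

Iterating the monotone contraction in (2.3) from $r_{\gamma_\pm}$ proves (5.1). For $q=0$, the upper bound is an equality. ∎

The operator $K$ enters through the following identity. Let $w$ be locally absolutely continuous and put $u:=w+\dot w$. Suppose that $w$ and $u$ are $O(e^{\eta|t|})$ at $-\infty$ for some $\eta<1$. Then, for $h=t-s>0$,

$$w(t)-w(s)=(1-e^{-h})\int_0^1\big[u(s+a_h(U))-u(s-b(U))\big]\,dU.\tag{5.4}$$

Indeed,

$$w(t)=e^{-h}w(s)+\int_0^he^{a-h}u(s+a)\,da,\qquad w(s)=\int_0^\infty e^{-b}u(s-b)\,db,$$

and it suffices to substitute $a=a_h(U)$ and $b=b(U)$.

We also need a speed bound. Applying (2.1) to $x_{\rm r}(\cdot+h)$ and $x_{\rm r}$, and letting $h\downarrow0$, gives

$$\|\dot x_{\rm r}(t)\|\le v_f/c_f+f_0e^{-c_ft}.\tag{5.5}$$

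Extend $x$ and $x_{\rm r}$ by $x_0$ to negative times. Put $F(t,\cdot):=f_{\rm red}(\max\{t,0\},\cdot)$ and

$$e(t):=\dot x(t)-F(t,x(t)).$$

In particular, $\|e(t)\|=f_0$ for $t<0$.

**Lemma 5.2 (Increments of the slow state).** *Let $R,N\ge0$, $0<\eta<c_f$, and $m(t):=Ne^{-\eta t}$. Suppose that*

$$\|e(t)\|\le\bar e(t):=c_fR+(c_f-\eta)m(t)\qquad\text{for all }t<T.$$

*Then, for $s=t-h\le t\le T$,*

$$\|x(t)-x(s)\|\le B(t,s):=\frac{v_f}{c_f}h+2Rp_0(h)+m(s)-m(t)+2m(t)p_\eta(h).$$

*Proof. Case 1.* Let $\bar x$ solve $\dot{\bar x}=F(t,\bar x)$ and equal the zero of $F(0,\cdot)$ for $t\le0$. By (5.5) for this initial point, its speed is at most $v_f/c_f$.

Put $w:=x-\bar x$ and $r:=R+m$. Integrating (2.1) from $-\infty$ gives $\|w\|\le r$. Hence $\|\dot w\|\le\ell_rr+\bar e\le(\ell_r+c_f)r$. By convexity, $\int_s^tr\le h(r(t)+r(s))/2$. The bounds on $w$ and $\dot w$ together give

$$\|w(t)-w(s)\|\le\big(r(t)+r(s)\big)p_0(h).$$

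The claim follows because $p_\eta=p_0\le1$.

*Case 2.* Rescale time so that $\alpha=1$. Then $q=1-c_f$ and $q_\eta=q/(1-\eta)$. Write

$$t':=s+a_h(U),\qquad s':=s-b(U),\qquad h':=t'-s',\qquad\langle\,\cdot\,\rangle:=(1-e^{-h})\int_0^1\cdot\;dU.$$

By (5.4) and Assumption 4.6, the distance $D(t,s):=\|x(t)-x(s)\|$ satisfies

$$D(t,s)\le\big\langle qD(t',s')+v_fh'+\bar e(t')+\bar e(s')\big\rangle.\tag{5.6}$$

We show that $B$ satisfies the reverse inequality. With $B$ in place of $D$, the integrand equals

$$\begin{aligned}&\frac{v_f}{c_f}h'+2R\big(q\rho_q(h')+1-q\big)+(1-\eta)\big(m(s')-m(t')\big)\\&\qquad+2(1-\eta)m(t')\big(q_\eta\rho_{q_\eta}(h')+1-q_\eta\big).\end{aligned}$$

Identity (5.4) for $w(t)=t$ gives $\langle h'\rangle=h$. By (2.3), the second term contributes $2R\rho_q(h)$. By (5.4) for $w=m$, the third contributes $m(s)-m(t)$.

In the fourth term, $m(t')$ is nonincreasing in $U$, while the last factor is nondecreasing. Also $t-t'\le-\log U$, so

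$$\int_0^1m(t')\,dU\le\frac{m(t)}{1-\eta}.$$

Chebyshev's integral inequality and (2.3) therefore bound its contribution by $2m(t)\rho_{q_\eta}(h)$. This proves the reverse inequality.

The supremum of $(D-B)^+$ over $s\le t\le T$ is finite, because $x$ is bounded on $(-\infty,T]$. Subtracting the two inequalities shows that this supremum is at most $q$ times itself. It is therefore zero. ∎

### 5.1. Proof of Theorem 4.9

The series for $\rho_q$ shows that $\theta_\eta$ is continuous in $\eta$, so a suitable $\eta$ exists. Local solutions exist by Peano's theorem. Fix a maximal one, defined on $[0,T_{\max})$.

*(a) An estimate for the fast state.* Fix $t\in[0,T_{\max})$ and a point $x'$, and let $z':=z^*(t,x')$. For $0\le s\le t$,

$$\|g(s,x(s),z',\epsilon)\|\le\ell_{g_\epsilon}\epsilon+v_g(t-s)+\ell_{g_x}\|x(s)-x'\|.$$

By (4.2), we also have $\|z_0-z'\|\le y_0+(v_gt+\ell_{g_x}\|x_0-x'\|)/c_g$. Apply (2.1) on $[0,t]$ to $z$ and the constant curve $z'$. This yields

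$$\begin{aligned}\|z(t)-z^*(t,x')\|\le{}&y_0e^{-\lambda t}+\epsilon\Big(\frac{\ell_{g_\epsilon}}{c_g}+\frac{v_g}{c_g^2}\Big)\\&+\frac{\ell_{g_x}}{c_g}\int_0^\infty\lambda e^{-\lambda h}\|x(t-h)-x'\|\,dh.\end{aligned}\tag{5.7}$$

Here the part of the initial error exceeding $y_0$ has been absorbed by extending the integrals to $h>t$.

*(b) Closing the loop.* Put $R:=\epsilon\delta_x/(1-\theta)$ and choose

$$N>N_0:=\frac1{c_f-\eta}\max\Big\{f_0,\frac{\ell_{f_z}y_0}{1-\theta_\eta}\Big\}.$$

The hypothesis of Lemma 5.2 holds for $T=0$. Suppose that it holds for some $T\in[0,T_{\max})$. For $t\in[0,T]$,

$$\|e(t)\|\le\ell_{f_\epsilon}\epsilon+\ell_{f_z}\|z(t)-z^*(t,x(t))\|.$$

Insert Lemma 5.2 into (5.7) with $x'=x(t)$, and use (4.3). We obtain

$$\|e(t)\|\le c_f(\epsilon\delta_x+\theta R)+(c_f-\eta)\theta_\eta Ne^{-\eta t}+\ell_{f_z}y_0e^{-\lambda t}.\tag{5.8}$$

The first term equals $c_fR$. By the choice of $N$, the right side is strictly smaller than $\bar e(t)$.

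Since $e$ is continuous on $[0,T_{\max})$, the hypothesis extends past $T$. Hence (5.8) holds on all of $[0,T_{\max})$. Lemma 5.2 and (5.7) bound the solution on bounded time intervals, so $T_{\max}=\infty$. We may now let $N\downarrow N_0$ in (5.8).

*(c) The two errors.* By (2.1),

$$\|x(t)-x_{\rm r}(t)\|\le\int_0^te^{-c_f(t-s)}\|e(s)\|\,ds.$$

Integrating (5.8) gives (4.7). That bound also holds at negative times, so together with (5.5) it yields

$$\|x(t-h)-x_{\rm r}(t)\|\le R+\frac{v_f}{c_f}h+e^{-\eta t}\Big(N_xe^{\eta h}+f_0\frac{e^{\eta h}-1}{\eta}\Big).$$

Substituting in (5.7) with $x'=x_{\rm r}(t)$ gives (4.8). If $f$ is Lipschitz in $x$, uniqueness follows from (2.1) and Grönwall's inequality. ∎

### 5.2. Proof of Theorem 4.10

All norms in this subsection are $\ell_\infty$ norms. We first construct a periodic curve whose increments almost attain Lemma 5.2. Write $|h|_P:=\operatorname{dist}(h,P\mathbb Z)$.

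**Lemma 5.3 (Extremal periodic curves).** *Let $H>0$, $\kappa:=e^{-2H}$, and $d:=2\kappa\rho_q$. For every sufficiently large $P$, there are an integer $n$ and continuous $P$-periodic curves $X,Y,E$ in $\mathbb R^n$, with $X$ of class $C^1$, such that*

$$\dot X+X=qY+(1-q)E,\qquad\|E\|\le1,$$

*and, for all $s,t$,*

$$\|Y(t)-Y(s)\|\le d(|t-s|_P)\le\|X(t)-X(s)\|,\qquad\|E(t)-E(s)\|\le\frac{2d(|t-s|_P)}{d(H)}.$$

*The negative of each coordinate of $X$ is also a coordinate of $X$.*

*Proof. (a) Scalar potentials.* Fix $h>0$. As $U$ increases, the intervals $I_U:=[-b(U),a_h(U)]$ grow continuously from $\{0\}$ and exhaust $(-\infty,h)$. For $s<h$, let $L_h(s)$ be the length of the interval $I_U$ with endpoint $s$.

The set $\{L_h\le r\}$ has length $r$. Thus $L_h$ carries Lebesgue measure on $(-\infty,h)$ to Lebesgue measure on $[0,\infty)$. For Lipschitz $\phi\in\mathcal C$, define

$$\phi^h(t):=\int_{-\infty}^{\min\{t,h\}}\phi'(L_h(s))\,ds.$$

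This function increases from $0$ to $\phi(\infty)$, and its increment across $I_U$ is exactly $\phi(|I_U|)$. Since $\phi'$ is nonincreasing, its increment across any interval of length $r$ is at most $\phi(r)$.

Let $\chi(h):=\min\{1,h/H\}$ and $\omega:=qd+2(1-q)\chi$. By (5.2), $K\chi\ge e^{-H}K1$. With (2.3), this gives

$$K\omega(h)\ge d(h)+2\varsigma(1-e^{-h}),\qquad\varsigma:=(1-q)(e^{-H}-\kappa)>0.\tag{5.9}$$

*(b) Periodization.* Let $\Lambda$ be the $P$-periodic function equal to $t$ on $[-P/4,P/4]$ and to $P/2-t$ on $[P/4,3P/4]$. Then $|\Lambda(t)-\Lambda(s)|\le|t-s|_P$. Set

$$Y^h:=d^h\circ\Lambda,\qquad E^h:=2\chi^h\circ\Lambda-1,$$

$$X^h(t):=\int_0^\infty e^{-s}\omega^h(\Lambda(t-s))\,ds-(1-q).$$

These scalar functions satisfy the differential equation and the stated upper bounds. For $E^h$, we use $\chi\le d/d(H)$, which follows from the concavity and monotonicity of $d$.

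For $0<h\le P/4$, apply (5.4) to $X^h(h)-X^h(0)$. The integrand equals $\omega(|I_U|)$ unless $b(U)>P/4$. The exceptional set has measure $e^{-P/4}$, and the discrepancy there is at most $\omega(\infty)\le2$. If $2e^{-P/4}\le\varsigma$, then (5.9) gives

$$X^h(h)-X^h(0)\ge d(h)+\varsigma(1-e^{-h}).\tag{5.10}$$

For $P/4\le h\le P/2$ and $0\le s\le P/16$, we have $\Lambda(h/2-s)\ge P/16$ and $\Lambda(-h/2-s)\le-P/8$. Hence, uniformly in these $h$ as $P\to\infty$,

$$X^1(h/2)-X^1(-h/2)\to\omega(\infty)=2q\kappa+2(1-q)>2\kappa\ge d(h).\tag{5.11}$$

*(c) Finitely many coordinates.* Fix a large $P$, and consider all time translates of the functions $X^h$. By (5.10) and (5.11), each off-diagonal point of $(\mathbb R/P\mathbb Z)^2$ has a neighborhood on which one translate $\tilde X$ satisfies

$$|\tilde X(t)-\tilde X(s)|\ge d(|t-s|_P).$$

The same holds at diagonal points. Indeed, $d'(0)$ is finite by (5.1). For small $h$, inequality (5.10) and the mean value theorem give a point where $\dot X^h>d'(0)$. This persists nearby, the point can be translated to any location, and $d(r)\le d'(0)r$.

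By compactness, finitely many translates suffice. Take these and their negatives as the coordinates of $X$, with the corresponding coordinates for $Y$ and $E$. ∎

We now realize this curve as a solution of a two-time scale system.

*Choice of parameters.* Choose $H$ so small that

$$R<\epsilon\delta_x+\kappa\theta R.\tag{5.12}$$

As $P\to\infty$, the quantity $k\int_0^\infty\lambda e^{-\lambda h}d(|\alpha h|_P)\,dh$ tends to $c_f\kappa\theta$. We can therefore fix a large $P$ and $\Delta>0$ with

$$c_fR\le c_f\epsilon\delta_x+kR\Big(\int_0^\infty\lambda e^{-\lambda h}d(|\alpha h|_P)\,dh-2\Delta\Big).\tag{5.13}$$

Take $X,Y,E$ from Lemma 5.3, and append to each a coordinate $n+1$ equal to $-1$. Choose a finite set $\mathcal S$ of times such that every $X(t)$ is within $\Delta$ of some $X(s)$ with $s\in\mathcal S$.

*Extension to the whole space.* For $x\in\mathbb R^{n+1}$ and $s\in\mathbb R$, put

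$$Z_s^+(x):=\max_{j\le n}(x_j-X_j(s)),\qquad Z_s^-(x):=\min_{j\le n}(x_j-X_j(s)).$$

The opposite coordinates give $Z_s^\pm(X(t))=\pm\|X(t)-X(s)\|$. Following McShane [18], define for $i\le n$

$$T_i(x):=\min_{s\in[0,P]}\{Y_i(s)+Z_s^+(x)\},\qquad S_i(x):=\min_{s\in[0,P]}\Big\{E_i(s)+\frac{Z_s^+(x)-Z_s^-(x)}{d(H)}\Big\}.$$

Set $T_{n+1}(x):=x_{n+1}$ and $S_{n+1}:=-1$. Let $Z(x)$ have the coordinates $Z_s^-(x)$, $s\in\mathcal S$, followed by $x_{n+1}$.

The maps $T$ and $Z$ are nonexpansive and commute with addition of multiples of $\mathbf 1$. The map $S$ is invariant under such additions and is $2/d(H)$-Lipschitz. By Lemma 5.3,

$$T(X(t))=Y(t),\qquad S(X(t))=E(t).$$

*The system.* Let $\operatorname{sat}(u;r)$ clip each entry of $u$ to $[-r,r]$. Define

$$g:=-c_gz+\ell_{g_x}RZ(x/R)+(v_gt-\ell_{g_\epsilon}\epsilon)\mathbf 1,$$

$$\begin{aligned}f:={}&-\alpha x+(\alpha-c_f)RT(x/R)+v_ft\mathbf 1\\&+\operatorname{sat}\big(c_fRS(x/R);\ \ell_{f_z}\|z-z^*(t,x)\|+\ell_{f_\epsilon}\epsilon\big).\end{aligned}$$

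The saturation is nonexpansive in each argument and vanishes in the reduced model. Thus $f$ and $g$ are globally Lipschitz and satisfy all assumptions of Case 2. Moreover,

$$\operatorname{Lip}_x(f)\le2\alpha-c_f+k+2c_f/d(H).\tag{5.14}$$

*The solution.* Put $\zeta(t):=v_ft/c_f-v_f/c_f^2$. Using the above formulas for all real times, define

$$x(t):=RX(\alpha t)+\zeta(t)\mathbf 1,\qquad z(t):=\int_0^\infty\lambda e^{-\lambda h}z^*(t-h,x(t-h))\,dh-\frac{\ell_{g_\epsilon}\epsilon}{c_g}\mathbf 1.$$

The fast equation holds, and

$$z^*(t,x(t))-z(t)=\epsilon\delta_z\mathbf 1+\frac{\ell_{g_x}R}{c_g}\int_0^\infty\lambda e^{-\lambda h}\big[Z(X(\alpha t))-Z(X(\alpha t-\alpha h))\big]dh.\tag{5.15}$$

Choose $s\in\mathcal S$ with $\|X(\alpha t)-X(s)\|\le\Delta$. Coordinate $s$ of the bracket is at least $d(|\alpha h|_P)-2\Delta$. By (5.13), the saturation level is therefore at least $c_fR$ at every time.

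The last term of $f$ thus equals $c_fRE(\alpha t)$. The slow equation now follows from Lemma 5.3 and $\dot\zeta=-c_f\zeta+v_ft$.

Finally, $x_{n+1}=\zeta-R$. The last coordinate of $x_{\rm r}$ solves the same equation as $\zeta$, so its difference from $\zeta$ tends to zero. This proves the first bound. The last coordinate of (5.15) equals $\epsilon\delta_z$, so the last coordinate of $z^*(t,x_{\rm r})-z$ tends to $\epsilon\delta_z+\ell_{g_x}R/c_g$. This proves the second. ∎

### 5.3. Proof of Corollary 4.13

By (4.2) and Lemma 4.7, Case 2 applies with $\alpha=(\ell_{f_x}+k+c_f)/2$ and $\delta_x=\delta_z=0$. The reduced solution converges exponentially to its unique equilibrium. Theorem 4.9 and Lemma 4.8 then give the first claim and the asymptotic lower bound on $\epsilon_\infty$.

For the upper bound, fix $H$ with $2\kappa k>c_f$ and put $\alpha:=(\ell_{f_x}-\ell_{f_x}^{2/3})/2$. By (5.1), $1/d(H)=O(\sqrt\alpha)$. Thus the right side of (5.14) is at most $\ell_{f_x}$ when $\ell_{f_x}$ is large.

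Set the four constants of Assumption 4.4 to zero. The construction above then gives an autonomous system with a nonconstant periodic solution whenever (5.12) holds, that is, whenever $\kappa\theta>1$. By (5.1), this is the case for

$$\epsilon>\frac{\pi}{\sqrt6}\,\frac{c_g}{2\kappa k-c_f}\sqrt{\frac{c_f}{\alpha}}.$$

Let $\ell_{f_x}\to\infty$ and then $H\downarrow0$. ∎

## 6. Results for OFO

We return to (3.1), with the $\ell_\infty$ norm on inputs. Assume that $\operatorname{osLip}_z(g)\le-c_g$, $\operatorname{Lip}_u(g)\le\ell_{g_x}$, and $\operatorname{Lip}_t(g)\le v_g$. Let $\Psi$ be Lipschitz, with $\operatorname{Lip}_z(\Psi)\le\ell_\Psi$, and put $k_\Psi:=\ell_\Psi\ell_{g_x}/c_g>0$.

**Theorem 6.1 (Equilibrium tracking).** *Suppose that, for some $\nu>0$ and every $t$, the Jacobian $J$ of $u\mapsto\Psi(u,z^*(t,u))$ satisfies*

$$\nu+\sum_{j\ne i}|J_{ij}|\le J_{ii}\le L\qquad\text{for all }i\text{ and almost every }u.$$

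*Then the frozen reduced model has a unique equilibrium $u^*(t)$. If $(2k_\Psi-\nu)\epsilon<c_g\sqrt{\nu L}$, then*

$$\limsup_{t\to\infty}\|u(t)-u^*(t)\|_\infty\le\frac{\ell_\Psi v_g}{\nu c_g}\left(\frac L\nu+\frac{\epsilon(1+k_\Psi/\nu)}{c_g(1-\theta)}\right),$$

*where $\theta<1$ is given by (4.5) with $\alpha=1$, $c_f=\nu/L$, and $k=k_\Psi/L$.*

*Proof.* Projection onto a box is nonexpansive in $\ell_\infty$, and $\|I-J/L\|_\infty\le1-\nu/L$. Hence Case 2 applies with the stated constants, $\ell_{f_z}=\ell_\Psi/L$, and $v_f=\ell_{f_z}v_g/c_g$. Lemma 4.8 gives $\theta<1$.

As in (4.2), the curve $u^*$ has speed at most $v_f/c_f$. By (2.1), $\limsup\|u_{\rm r}-u^*\|_\infty\le v_f/c_f^2$, which is the tracking estimate of [11]. Adding (4.7) proves the claim. ∎

With the bound $\ell_r=2-\nu/L$, condition (1.1) reads $\epsilon<c_g\nu/(2k_\Psi)$. Theorem 6.1 enlarges this range by a factor of at least $\sqrt{L/\nu}$, without requiring a gradient structure.

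## 7. Linear Time-Invariant Dynamics

Rotations show why Case 1 needs a stronger time-scale separation.

**Proposition 7.1 (Euclidean obstruction).** *Let $c_f<\min\{k,\ell_r\}$ and*

$$\epsilon>\frac{c_fc_g}{\sqrt{(k^2-c_f^2)(\ell_r^2-c_f^2)}}.$$

*There is a linear time-invariant system on Euclidean $\mathbb R^2\times\mathbb R^2$ that satisfies Assumptions 4.1–4.4 and has an exponentially growing solution.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Put $\omega:=\sqrt{\ell_r^2-c_f^2}$. For $\sigma>0$, let $s:=\sigma+i\omega$ and $\beta:=(c_f+\sigma)(1+\lambda/s)$. Consider

$$\dot x=(-c_f+i\omega)x+\beta\Big(x-\frac{c_g}{\ell_{g_x}}z\Big),\qquad\epsilon\dot z=\ell_{g_x}x-c_gz.$$

The condition on $\epsilon$ says that $c_f\sqrt{1+\lambda^2/\omega^2}<k$. Thus $|\beta|<k$ for small $\sigma$, and the assumptions hold. Direct substitution verifies the solution

$$x=e^{st},\qquad z=\frac{\ell_{g_x}}{c_g}\frac{\lambda}{\lambda+s}e^{st}.\qquad∎$$

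*Remark 7.2 (Comparison with [10, Thm. 4.9]).* The system

$$\dot x=(-1+7i)x+(2.4-2.8i)(x-z),\qquad\tfrac1{10}\dot z=x-z$$

satisfies the hypotheses of that theorem, as stated in the arXiv version, with $c_f=c_g=\ell_{g_x}=1$ and $\ell_{f_z}=4$. The claimed threshold is $1/4$. Nevertheless, the system has a solution with $x(t)=e^{(1+7i)t}$, while $x_{\rm r}(t)\to0$. The gap is in the proof of [10, Lem. 5.1], which differentiates $f_{\rm red}$ along $x(t)$ as though $\dot x=f_{\rm red}$.

The error constant also needs a correction. For the scalar system

$$\dot x=-(c_f+k)x+\ell_{f_z}z+v_ft,\qquad\epsilon\dot z=\ell_{g_x}x-c_gz,$$

the solution that is affine in time has $|x-x_{\rm r}|\to\epsilon\delta_x$. The bound stated in [10] is $c_f\epsilon\delta_x+O(\epsilon^2)$, which is too small when $c_f<1$ and $\epsilon$ is small.

## 8. Conclusion

We bounded the error of the reduced model through the increments of the slow state over the memory of the fast subsystem. For reduced models with a contracting Euler step, this gives the exact worst-case threshold and asymptotic errors. It also separates two geometries: when $k>c_f$, the dimension-free threshold has order $\ell_r^{-1/2}$ in the $\ell_\infty$ norm and order $\ell_r^{-1}$ in the Euclidean norm. Exact constants for Euclidean norms and for a fixed dimension are left open.

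## Appendix

### A.1. Proof of Lemma 4.7

Write the unit ball as $\{x:\varphi(x)\le1\text{ for all }\varphi\in\Phi\}$, where $\Phi$ is the finite set of facet functionals. Let $\sigma$ be the smallest positive value of $1-\varphi(p)$ over $\varphi\in\Phi$ and vertices $p$. For weighted $\ell_1$ and $\ell_\infty$ norms, $\varphi(p)=\pm1$, so $\sigma=2$.

Let $A$ be the Jacobian of $f_{\rm red}(t,\cdot)$ at a point of differentiability. If $\varphi(p)=1$, the one-sided Lipschitz condition gives $\varphi(Ap)\le-c_f$. Otherwise,

$$\varphi((A+\alpha I)p)\le\ell_r+\alpha(1-\sigma)=\alpha-c_f.$$

Together, the two cases give $\|A+\alpha I\|\le\alpha-c_f$. By Rademacher's theorem this holds almost everywhere, which proves the required Lipschitz bound. ∎

### A.2. Proof of Lemma 4.8

*(a) Elementary properties.* We have

$$\theta=\frac{2k}{c_f}\int_0^\infty e^{-s}p_0(\epsilon s/c_g)\,ds,$$

where $p_0\in\mathcal C$ and $p_0(\infty)=1$. This gives the continuity, strict monotonicity, and range of $\theta$. Direct integration gives (4.4). In Case 2, Lemma 5.1 gives

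$$\frac{2k}{c_f}\frac{\gamma_-}{\mu+\gamma_-}\le\theta\le\frac{2k}{c_f}\frac{\gamma_+}{\mu+\gamma_+},$$

and (4.6) follows.

*(b) The integral formula.* For $\tau>0$, put

$$\psi_\tau(h):=W\,{}_2F_1(1+i\tau,1-i\tau;2;-W),\qquad M(\tau):=\frac{\pi\tau}{\sinh\pi\tau}.$$

The hypergeometric equation becomes $\psi_\tau''=-\tau^2\psi_\tau/(1-e^{-h})$, with $\psi_\tau(0)=0$ and $\psi_\tau'(0)=1$. The energy $(\psi_\tau')^2+\tau^2\psi_\tau^2/(1-e^{-h})$ starts at $1$ and is nonincreasing. Hence $|\psi_\tau(h)|\le h$. Since $K$ fixes the function $h\mapsto h$, this bound justifies the exchanges of integration below.

We use two classical integrals. The first [13, §7.512] states that, for $\sigma>1$ and $\zeta\ge1$,

$$\int_0^\infty\frac{w\,{}_2F_1(1+i\tau,1-i\tau;2;-w)}{(w+\zeta)^\sigma}\,dw=\frac{|\Gamma(\sigma-1+i\tau)|^2}{\Gamma(\sigma)^2}\,{}_2F_1(\sigma-1+i\tau,\sigma-1-i\tau;\sigma;1-\zeta).$$

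Taking $(\sigma,\zeta)=(2,1+W)$ and $(\mu+1,1)$ gives

$$K\psi_\tau=M(\tau)\psi_\tau,\qquad\int_0^\infty e^{-\mu h}\psi_\tau(h)\,dh=\frac{|\Gamma(\mu+i\tau)|^2}{\Gamma(\mu+1)^2}.\tag{A.1}$$

The second is the de Branges–Wilson integral [20]: for $a_1,\dots,a_4>0$,

$$\frac1{2\pi}\int_0^\infty\left|\frac{\prod_j\Gamma(a_j+i\tau)}{\Gamma(2i\tau)}\right|^2d\tau=\frac{\prod_{j<l}\Gamma(a_j+a_l)}{\Gamma(a_1+\dots+a_4)}.$$

Take $(a_1,a_2,a_3)=(\mu,1,1)$ and let $a_4\downarrow0$ by dominated convergence. This gives

$$\int_0^\infty2\tau\coth(\pi\tau)M(\tau)\frac{|\Gamma(\mu+i\tau)|^2}{\Gamma(\mu+1)^2}\,d\tau=\frac1{\mu(\mu+1)}.$$

The right side is the Laplace transform of $K1=1-e^{-h}$. Uniqueness of Laplace transforms and (A.1) therefore yield

$$K^n1=\int_0^\infty2\tau\coth(\pi\tau)M(\tau)^n\psi_\tau\,d\tau,\qquad n\ge1.$$

Summing the series for $\rho_q$ and using (A.1) again, we get

$$\frac{c_f\theta}{2k}=\frac{2(1-q)}{\mu}\int_0^\infty\frac{\tau\coth\pi\tau}{M(\tau)^{-1}-q}\left|\frac{\Gamma(\mu+i\tau)}{\Gamma(\mu)}\right|^2d\tau.\tag{A.2}$$

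Since $(1-q)/\mu=c_f/\lambda$, this is (4.5).

*(c) The limit $\alpha\to\infty$.* Fix $s>0$. In (A.2), set $\mu=s\gamma_-$ and substitute $\tau=\gamma_-r$. We have

$$M(\tau)^{-1}-q\ge1-q+\pi^2\tau^2/6=(1-q)(1+r^2).$$

Using this for $\tau\le1$, and the exponential growth of $M^{-1}$ for $\tau\ge1$, we obtain

$$\frac{(1-q)\tau\coth\pi\tau}{M(\tau)^{-1}-q}\le\frac{C}{1+r^2}$$

with an absolute constant $C$. For fixed $r$, the left side tends to $1/(\pi(1+r^2))$ as $q\to1$. The squared gamma ratio is at most $1$ and tends to $s^2/(s^2+r^2)$. Dominated convergence gives

$$\frac{c_f\theta}{2k}\to\frac{2s}{\pi}\int_0^\infty\frac{dr}{(1+r^2)(s^2+r^2)}=\frac1{1+s}.$$

If $\epsilon$ is a fixed fraction $\vartheta<1$ of the upper bound in (4.6), then $s=(2k-c_f)/(c_f\vartheta)$. The limit of $\theta$ is then smaller than $1$, so $\epsilon<\epsilon^*$ for large $\alpha$. This proves the last assertion. ∎
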